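# Random Triangle Parameters in Large Neighborhoods: Thresholds, Information and Statistical Inference

Claude

*Autonomous unpublished manuscript*

**Summary.** The local triangle model of Schweinberger and Handcock gives each neighborhood of a network its own edge and triangle parameters, drawn from a Gaussian population. We ask how much a large neighborhood reveals about that population, assuming that the two parameters are independent and are not rescaled with neighborhood size. A neighborhood with $m$ nodes carries Fisher information $(\kappa+o(1))\log m/m$ about the scale of the triangle parameters, where $\kappa$ is explicit. To first order, all of it comes from the rare neighborhoods which are neither complete nor triangle-free, and we find the sharp thresholds for both properties. Given $K$ observed neighborhoods whose sizes $m_k$ exceed a constant, and a compact box of hyper-parameters, the minimax mean squared error for the mean triangle parameter is of order $\min\{1,1/\Lambda\}$, where $\Lambda=\sum_k\log m_k/m_k$. For the ratio of that mean to the standard deviation it is of order $1/K$. When neighborhoods are generated by Dirichlet process stick-breaking, no estimator of the mean triangle parameter is consistent throughout the parameter space, even if the neighborhoods are observed.

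**Keywords:** social networks, local dependence, random effects, model degeneracy, Fisher information, minimax rates, stick-breaking

## 1. Introduction

Many networks are composed of groups, such as school classes, departments and villages. Scientists are often less interested in any one group than in the population of groups: they would like to know how strong transitive closure is on average, and how much it varies.

Schweinberger and Handcock (2015) proposed a model for this purpose. The nodes are divided into neighborhoods, and each neighborhood follows an exponential-family random graph model with the numbers of edges and triangles as sufficient statistics. The parameters of the neighborhoods are drawn from a Gaussian population. Their Section 5.2 shows by simulation that the population means can be recovered from seven neighborhoods with about seven nodes each. Their non-parametric prior on the neighborhood structure, however, produces neighborhoods of unbounded size.

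This raises a question: *how much does a large neighborhood tell us about the population from which its parameters were drawn?* In an ordinary random effects model, a large group reveals its own parameters almost exactly, so that $K$ large groups are worth $K$ draws from the population. The triangle model degenerates on large graphs, which suggests instead that large neighborhoods are worthless.

We show that the first expectation gives the right rate for three of the four hyper-parameters. The fourth, the common scale of the triangle parameters, is erased by degeneracy at the exact rate $\log m/m$. The mean triangle parameter depends on this scale, and therefore becomes harder to estimate as large neighborhoods grow.

Section 2 locates the window of triangle parameters outside of which a neighborhood is complete or triangle-free. Section 3 converts the width of the window into Fisher information. Section 4 derives minimax rates, an estimator attaining the information bound, and an impossibility result for stick-breaking. Proofs are in the appendix.

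**Other, related work.** Schweinberger and Stewart (2020), Stewart (2024) and Fischer et al. (2025) developed estimation theory for local dependence models with non-random parameters. The minimax rates of Stewart (2024) assume statistics bounded by a multiple of the number of dyads, which excludes raw triangle counts in growing neighborhoods. Models with random parameters are used in applications (e.g., Slaughter and Koehly, 2016), but we are not aware of information bounds for their hyper-parameters.

Degeneracy itself is well known (Strauss, 1986; Schweinberger, 2011). For positive triangle parameters, the scale $\log m/m$ appears in Jonasson (1999), and our threshold for completeness is an elementary relative of his results. For negative parameters of order $1/m$, Chatterjee and Diaconis (2013) proved approximate bipartiteness in cut distance as the rescaled parameter tends to $-\infty$. Cut distance does not detect the last few triangles, which determine the information here. We need the point at which they disappear, together with bounds uniform in the edge parameter. The mechanism, a single edge inside one side of a bipartition, is familiar from the study of triangle-free graphs (Erdős et al., 1976; Osthus et al., 2003).

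## 2. Degeneracy within neighborhoods

We describe the model in Section 2.1 and its thresholds in Section 2.2.

### 2.1. The hierarchical local triangle model

Let $e(\boldsymbol y)$ and $t(\boldsymbol y)$ be the numbers of edges and triangles of an undirected graph $\boldsymbol y$ on $m$ nodes, and let

$$\mathbb P_{a,b}(\boldsymbol Y=\boldsymbol y)=\frac{\exp[a\,e(\boldsymbol y)+b\,t(\boldsymbol y)]}{Z(a,b)}. \tag{1}$$

The network has $K$ neighborhoods of sizes $m_1,\dots,m_K$. Their subgraphs $\boldsymbol Y_1,\dots,\boldsymbol Y_K$ are generated independently by

$$a_k\sim N(\mu_1,\sigma_1^2),\qquad b_k\sim N(\mu_2,\sigma_2^2),\qquad \boldsymbol Y_k\mid a_k,b_k\sim\mathbb P_{a_k,b_k}. \tag{2}$$

We take $a_k$ and $b_k$ to be independent, as in the simulations of Schweinberger and Handcock (2015). Edges between neighborhoods are independent of the $\boldsymbol Y_k$, and their distribution does not involve the hyper-parameters in (2), so they can be ignored.

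It is convenient to use the coordinates

$$\xi=(\mu_1,\sigma_1,z,\tau),\qquad z=\mu_2/\sigma_2,\qquad \tau=\log\sigma_2 .$$

Changing $\tau$ alone multiplies all triangle parameters by a common factor. We assume that $\xi$ lies in a fixed compact box $\Xi\subset\mathbb R\times(0,\infty)\times\mathbb R^2$ with non-empty interior. The marginal distribution of a subgraph with $m$ nodes under (2) is denoted by $\mathbb Q_{m,\xi}$. Throughout,

$$p=\frac{e^a}{1+e^a},\qquad w=1+e^{|a|},\qquad \epsilon_m=\frac{\log m}{m},$$

and $\phi$ and $\Phi$ are the standard Gaussian density and distribution function.

### 2.2. Sharp thresholds

*Definition:* **intermediate graph.** Let $m\ge3$. Denote by $\mathcal C$ the event that $\boldsymbol Y$ is complete and by $\mathcal F$ the event that it is triangle-free. The graph is called *intermediate* if neither event occurs, and this event is denoted by $\mathcal R$. □

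Conditional on $\mathcal C$ or on $\mathcal F$, the distribution (1) does not depend on $b$. It is therefore important to know when these events occur.

**Theorem 1.** The probability $\mathbb P_{a,b}(\mathcal C)$ increases with $b$, and $\mathbb P_{a,b}(\mathcal F)$ decreases with $b$.

(a) Fix $a,u\in\mathbb R$ and let $b=u\,\epsilon_m$. As $m\to\infty$,

$$\mathbb P_{a,b}(\mathcal C)\to\begin{cases}1,&u>2,\\0,&u<2,\end{cases}\qquad\quad \mathbb P_{a,b}(\mathcal F)\to\begin{cases}1,&u<-4/p^2,\\0,&u>-4/p^2.\end{cases}$$

(b) There is a universal constant $D$ such that, for all $m$ exceeding a universal constant and all $a\in\mathbb R$,

$$\mathbb P_{a,b}(\mathcal C)\ge1-m^{-2}\ \text{ if } b\ge w^D\epsilon_m,\qquad \mathbb P_{a,b}(\mathcal F)\ge1-m^{-2}\ \text{ if } b\le -w^D\epsilon_m .\ \square$$

Thus intermediate graphs arise in a window of asymptotic width $(2+4/p^2)\,\epsilon_m$. Each endpoint reflects a change of one edge. Deleting an edge of the complete graph destroys $m-2$ triangles. Adding an edge within one side of a balanced random bipartite graph of density $p$ creates about $p^2m/2$ triangles. In both cases there are of order $m^2$ candidate edges. Most of the proof is devoted to showing that, for negative $b$, triangles cannot arise more cheaply in some other way. Part (b) allows us to integrate over the Gaussian edge parameter.

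## 3. Information

Let $I_m(\xi)$ be the Fisher information about $\tau$ in one observation from $\mathbb Q_{m,\xi}$, with the other three coordinates held fixed.

**Theorem 2.** As $m\to\infty$, uniformly in $\xi\in\Xi$,

$$\frac{\mathbb Q_{m,\xi}(\mathcal R)}{\epsilon_m}\to\kappa(\xi)\qquad\text{and}\qquad\frac{I_m(\xi)}{\epsilon_m}\to\kappa(\xi),$$

where

$$\kappa(\xi)=\frac{\phi(z)}{\sigma_2}\left(6+8e^{-\mu_1+\sigma_1^2/2}+4e^{-2\mu_1+2\sigma_1^2}\right). \tag{3}$$

Complete and triangle-free graphs together contribute $O(\epsilon_m^2)$ to $I_m(\xi)$. □

The constant $\kappa$ is the density of $b$ at zero, multiplied by the mean window width $\mathbb E(2+4/p^2)$.

The theorem has a simple interpretation. A typical large neighborhood reveals the sign of $b$, and when the sign is negative its edge density also reveals $a$. None of this changes when all triangle parameters are doubled. Doubling them does, however, halve the density of $b$ at zero, and hence the frequency of intermediate neighborhoods. The size of the average triangle effect is thus learned by counting the neighborhoods in which the effect is almost absent. To first order, their internal structure adds nothing.

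## 4. Statistical inference

We consider neighborhoods of given sizes in Section 4.1 and neighborhoods generated by stick-breaking in Section 4.2. In both cases the effective sample size is

$$\Lambda=\sum_{k=1}^K\frac{\log m_k}{m_k}.$$

### 4.1. Neighborhoods of given sizes

Suppose that the neighborhoods are observed. For a real function $\vartheta$ of $\xi$, let

$$R(\vartheta)=\inf_{\hat\vartheta}\,\sup_{\xi\in\Xi}\,\mathbb E_\xi\,[\hat\vartheta-\vartheta(\xi)]^2 .$$

**Theorem 3.** There is a constant $m_*$, depending only on $\Xi$, such that the following hold.

(a) For all $K\ge1$ and all sizes $m_1,\dots,m_K\ge m_*$,

$$R(\mu_1)\asymp R(\sigma_1)\asymp R(\mu_2/\sigma_2)\asymp\frac1K,\qquad R(\mu_2)\asymp R(\sigma_2)\asymp\min\left\{1,\frac1\Lambda\right\},$$

with implied constants depending only on $\Xi$. One estimator $\hat\xi$ attains all five rates. The lower bounds hold without restrictions on the sizes.

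(b) If $\min_k m_k\to\infty$, $\Lambda\to\infty$, and $\xi$ is an interior point of $\Xi$, then this estimator satisfies

$$\sqrt{\kappa(\xi)\,\Lambda}\;(\hat\tau-\tau)\xrightarrow{\ \mathrm d\ }N(0,1).\ \square$$

By Theorem 2, the variance in (b) is asymptotically the inverse of the total Fisher information about $\tau$. Nothing is lost by having to estimate the other three coordinates.

As an example, divide $n$ nodes into neighborhoods of a common size $m\ge m_*$. Then $\Lambda=n\log m/m^2$, so that

$$\mu_2\text{ is uniformly consistently estimable}\iff m=o\big(\sqrt{n\log n}\big).$$

In contrast, $\mu_1$, $\sigma_1$ and the proportion $\Phi(z)$ of positive triangle parameters require only $m=o(n)$.

### 4.2. Neighborhoods generated by stick-breaking

Schweinberger and Handcock (2015, Section 3.2) assign $n$ nodes independently to neighborhoods $k=1,2,\dots$ with probabilities $V_k\prod_{j<k}(1-V_j)$, where the $V_k$ are independent $\mathrm{Beta}(1,\alpha)$ variables. The number of non-empty neighborhoods tends to infinity with $n$, so one might expect all hyper-parameters to be learned eventually.

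**Theorem 4.** Fix $\alpha>0$ and generate the neighborhoods by stick-breaking, independently of the parameters $(a_k,b_k)$. Then $\mathbb E\Lambda\le2\alpha+1$ for all $n$.

There is a constant $c>0$, depending only on $\Xi$ and $\alpha$, with the following property. Let $\xi,\xi'\in\Xi$ differ only in $\tau$, with $0<|\tau-\tau'|\le c$. Then, for every $n$, the joint distributions of the network and its neighborhood structure under $\xi$ and $\xi'$ are within total variation distance $1/2$. Hence no estimator of $\sigma_2$ is consistent at both points, and the same holds for $\mu_2$ if $z\ne0$.

On the other hand, $\mu_1$, $\sigma_1$ and $\mu_2/\sigma_2$ can be estimated consistently when the neighborhoods are observed. □

The negative conclusion applies all the more when the neighborhoods are unobserved. It covers posterior medians under any hyper-prior. The reason is that stick-breaking produces few neighborhoods of any given size, and the information in the large ones is summable.

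## 5. Discussion

Large neighborhoods in the hierarchical local triangle model reveal how often transitive closure is encouraged, but very little about how strongly. Our results do not conflict with the simulations of Schweinberger and Handcock (2015), whose neighborhoods are small. We have not attempted to make $m_*$ small. The estimator in Theorem 3 matches exact moments, and we make no claim about the cost of computing them.

Theorem 1 also suggests a remedy. Suppose that a neighborhood of size $m$ is given the triangle parameter $\epsilon_m b$ rather than $b$. By dominated convergence, the marginal probability of $\mathcal C$ tends to $\Phi(z-2e^{-\tau})$, and its derivative in $\tau$ tends to $2e^{-\tau}\phi(z-2e^{-\tau})>0$. By the Cauchy–Schwarz inequality, the information about $\tau$ per neighborhood then stays bounded away from zero.

## A. Proofs

We identify graphs with their adjacency matrices. Let $N(x)$ be the set of nodes adjacent to $x$. The *shared partners* of $x$ and $x'$ are the members of $N(x)\cap N(x')$.

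**Lemma 1.** There is a universal constant $C_0$ with the following property. Let $a\in\mathbb R$, $1\le\beta\le m^{1/10}$, $b=-\beta/m$ and $\eta=w^{C_0}\beta^{-1/128}$. With $\mathbb P_{a,b}$-probability at least $1-e^{-\sqrt m}$,

(i) $|e(\boldsymbol Y)-pm^2/4|\le\eta m^2$;

(ii) the nodes can be split into two classes such that any two distinct nodes in the same class have between $(p^2/2-\eta)m$ and $(p^2/2+\eta)m$ shared partners. □

The proof combines known devices. Step 1 uses the cut decomposition of Frieze and Kannan (1999) to obtain a mean-field bound of the kind studied by Chatterjee and Dembo (2016). Step 2 uses the averaging argument of Erdős et al. (1988). Step 3 conditions on the graph with one node deleted, as Jenssen et al. (2024) do in a sparse regime.

**Proof of Lemma 1.** Put $\ell=\log(1+e^a)$. Each of $2$, $|a|$, $1/p$, $\ell$ and $1/\ell$ is at most $w$. Write $O^*(x)$ for a quantity bounded in absolute value by $w^Cx$, where $C$ is universal and does not depend on $C_0$.

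The lemma is trivial if $\eta\ge1$, so we assume $\beta>w^{128C_0}$. We choose $C_0$ last. We may therefore take $m$ to be as large as required, and each of the finitely many terms $O^*(\beta^{-c})$ below to be as small as required.

Let $\|X\|_\square=\max_{S,T}|\sum_{i\in S,j\in T}X_{ij}|$. Then $|u^\top Xv|\le\|X\|_\square$ for all $u,v\in[0,1]^m$. For symmetric $X\in[0,1]^{m\times m}$ with zero diagonal, put $t(X)=\operatorname{tr}(X^3)/6$. Replacing one factor at a time gives $|t(X)-t(X')|\le m\|X-X'\|_\square/2$.

Let $h$ be the binary entropy function and $g(x)=h(x)+ax$. The difference $\ell-g(x)$ is the Kullback–Leibler divergence of Bernoulli$(x)$ from Bernoulli$(p)$. Pinsker's inequality and $h(x)\le2\sqrt x$ give

$$g(x)\le\ell-2(x-p)^2,\qquad g(x)\le(2+|a|)\sqrt x. \tag{4}$$

*Step 1: reduction to a matrix.* Given $\boldsymbol y$, start from $B=0$. While $\|\boldsymbol y-B\|_\square>m^{5/3}$, choose $S,T$ attaining the norm and add $\pm m^{-1/3}1_S1_T^\top$ to $B$, with the sign of the corresponding sum. Each step lowers the squared Frobenius norm of $\boldsymbol y-B$ by at least $m^{4/3}$. There are thus at most $m^{2/3}$ steps, and at most $\exp(3m^{5/3})$ possible final matrices. Group the graphs into cells according to their final matrix.

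Let $X$ be the conditional mean of $\boldsymbol Y$ in a cell. By convexity, every $\boldsymbol y$ in the cell satisfies

$$\|\boldsymbol y-X\|_\square\le2m^{5/3}. \tag{5}$$

The logarithm of the total weight $\sum e^{ae(\boldsymbol y)+bt(\boldsymbol y)}$ of the cell equals the entropy of the conditional distribution plus the conditional mean of $ae+bt$. By subadditivity of entropy and (5), it is at most $G(X)+\beta m^{5/3}$, where

$$G(X)=\sum_{i<j}g(X_{ij})-\frac\beta m\,t(X).$$

The subgraphs of one balanced complete bipartite graph show that $\log Z(a,b)\ge\ell m^2/4-\ell$. Consequently, the cell of $\boldsymbol Y$ satisfies

$$G(X)\ge\ell m^2/4-m^2/\beta, \tag{6}$$

except with probability at most $\exp[(3+\beta)m^{5/3}+\ell-m^2/\beta]\le e^{-m}$.

*Step 2: global structure.* Assume (5) and (6). Put $\gamma=\beta^{-1/8}$, and let $\Gamma$ be the graph of pairs with $X_{ij}>\gamma^2$. By (4) and (6),

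$$2\sum_{\{i,j\}\in\Gamma}(X_{ij}-p)^2+\frac\beta m\,t(X)\le\ell\left[e(\Gamma)-\frac{m^2}4\right]+O^*(\gamma m^2). \tag{7}$$

In particular, $t(X)=O^*(m^3/\beta)$, and so $t(\Gamma)\le\gamma^{-6}t(X)=O^*(\gamma m^3)$.

Choose a node uniformly at random, let $U$ be the set of nodes adjacent to it in $\Gamma$, and let $V$ be the complement of $U$. The expected number of edges of $\Gamma$ between $U$ and $V$ is $[\sum_i\deg_\Gamma(i)^2-6t(\Gamma)]/m$. Some choice therefore satisfies

$$\frac{m^2}4\ge|U||V|\ge e_\Gamma(U,V)\ge\frac{4e(\Gamma)^2}{m^2}-\frac{6t(\Gamma)}m\ge2e(\Gamma)-\frac{m^2}4-O^*(\gamma m^2).$$

By (7), $e(\Gamma)\ge m^2/4-O^*(\gamma m^2)$. Hence $e(\Gamma)$, $e_\Gamma(U,V)$ and $|U||V|$ all equal $m^2/4+O^*(\gamma m^2)$, and both terms on the left of (7) are $O^*(\gamma m^2)$. Writing $J_{U,V}$ for the complete bipartite graph, the Cauchy–Schwarz inequality gives

$$\sum_{i,j}|X_{ij}-p(J_{U,V})_{ij}|=O^*(\sqrt\gamma\,m^2),\qquad |U|=m/2+O^*(\sqrt\gamma\,m).$$

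For a node $x$, define

$$L_x=\sum_{S\not\ni x}\exp[a|S|+b\,e_{\boldsymbol y}(S)],$$

where $e_{\boldsymbol y}(S)$ counts the edges of $\boldsymbol y$ inside $S$. By the Gibbs variational inequality, $\log L_x$ is at least the entropy of any random set $S\not\ni x$ plus the mean of the exponent. Fix $i$ and include each $j\ne x$ in $S$ independently with probability $X_{ij}$. Using (5),

$$\log L_x\ge\sum_jg(X_{ij})-\ell-\frac{\beta}{2m}(X^3)_{ii}-\beta m^{2/3}.$$

We average over $i$ and use (6) and $\beta t(X)/m=O^*(\gamma m^2)$ to obtain $\log L_x\ge\ell m/2-O^*(\gamma m)$.

Put $\rho=w^{C_1}\beta^{-1/16}$. Call $\boldsymbol y$ *regular* if there is a partition $(U,V)$ such that

$$\big||U|-m/2\big|\le\rho m,\qquad\|\boldsymbol y-pJ_{U,V}\|_\square\le\rho m^2,\qquad\min_x\log L_x\ge\ell m/2-\rho m. \tag{8}$$

We have shown that, for a suitable universal $C_1>0$, $\boldsymbol Y$ is regular with probability at least $1-e^{-m}$. Regularity implies (i).

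*Step 3: individual nodes.* Fix $x$ and condition on the graph with $x$ deleted. This graph determines $L_x$, and $N(x)$ equals $S$ with conditional probability $\exp[a|S|+b\,e_{\boldsymbol y}(S)]/L_x$. We may assume that the graph has a regular extension, since otherwise $\boldsymbol Y$ is not regular. Fix one such extension and its partition $(U',V')$, depending only on the conditioning graph. Put $\zeta=\sqrt{\rho/p}$.

If $S$ has more than $\zeta m$ nodes in each of $U'$ and $V'$, then (8) gives $e_{\boldsymbol y}(S)\ge\rho m^2/2$. Since $L_x\ge1$, these sets have total conditional probability at most $\exp(\ell m-\beta\rho m/2)\le e^{-m}$.

Next, let $W$ be $U'\setminus\{x\}$ or $V'\setminus\{x\}$, and let $T$ be a set determined by the conditioning graph. Consider the sets $S$ with

$$|S\setminus W|\le\zeta m,\qquad\big||S\cap W\cap T|-p|W\cap T|\big|>\lambda m .$$

Discard the factor $e^{b\,e_{\boldsymbol y}(S)}\le1$ from their weights. The sum of $e^{a|S\setminus W|}$ over the choices of $S\setminus W$ is at most $\exp[(h(\zeta)+|a|\zeta)m]$. By Hoeffding's inequality, the sum of $e^{a|S\cap W|}$ over the choices of $S\cap W$ is at most $2\exp(\ell|W|-2\lambda^2m)$. By (8), the conditional probability of these sets is at most

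$$2\exp[O^*(\rho^{1/4})\,m-2\lambda^2m]\le2\exp(-\lambda^2m),$$

provided that $\lambda=w^{C_2}\beta^{-1/128}$ with a suitable universal $C_2>0$. Note that $\lambda^2m\ge m^{639/640}$.

Take a union bound over $x$, over both choices of $W$, and over the following $m$ sets $T$: the set of all nodes other than $x$, and the sets $N(x')\setminus\{x\}$ for $x'\ne x$. With probability at least $1-e^{-\sqrt m}$, $\boldsymbol Y$ is regular and each $x$ has a set $W_x$ as above such that, for all these $T$,

$$|N(x)\setminus W_x|\le\zeta m,\qquad|N(x)\cap T|=p|W_x\cap T|+O^*(\lambda m). \tag{9}$$

Let $(U,V)$ be a partition satisfying (8) for $\boldsymbol Y$ itself. The extension chosen for $x$ differs from $\boldsymbol Y$ only in row and column $x$, so $\|pJ_{U,V}-pJ_{U',V'}\|_\square\le2\rho m^2+2m$. Summing over $W_x\times W_x$ gives $|W_x\cap U|\,|W_x\cap V|=O^*(\rho m^2)$. Since $W_x$, $U$ and $V$ have sizes $m/2+O^*(\rho m)$, the set $W_x$ differs from one of $U$ and $V$ in $O^*(\rho m)$ nodes. Classify $x$ accordingly.

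If $x\ne x'$ are in the same class, then $W_x$ and $W_{x'}$ differ in $O^*(\rho m)$ nodes, and (9) gives

$$|N(x)\cap N(x')|=p|W_x\cap N(x')|+O^*(\lambda m)=p|N(x')|+O^*(\lambda m)=p^2m/2+O^*(\lambda m).$$

This proves (ii) for sufficiently large $C_0$. □

**Proof of Theorem 1.** *Triangle-free graphs.* The total weight of $\mathcal F$ does not depend on $b$, while $Z(a,b)$ increases with $b$. This proves monotonicity.

Let $b=-\beta/m$ with $1\le\beta\le m^{1/10}$, and let $\mathcal E$ be the event in Lemma 1(ii). Given all other edge variables, a pair with $d$ shared partners is an edge with probability at most $e^{a+bd}$. On $\mathcal E$, every triangle contains two nodes of the same class. A union bound over pairs gives

$$1-\mathbb P_{a,b}(\mathcal F)\le e^{-\sqrt m}+m^2\exp[a-\beta(p^2/2-\eta)]. \tag{10}$$

Conversely, suppose that $\eta<p^2/2$ and $\boldsymbol y\in\mathcal E\cap\mathcal F$. At least $m^2/5$ pairs lie within a class. Each has a shared partner, and so is not an edge. Adding one such pair multiplies the weight of $\boldsymbol y$ by at least $\exp[a-\beta(p^2/2+\eta)]$. The new graph has a triangle, and all of its triangles contain the new edge, so it arises in at most three ways. Therefore

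$$\mathbb P_{a,b}(\mathcal F)\le e^{-\sqrt m}+15\,m^{-2}\exp[-a+\beta(p^2/2+\eta)]. \tag{11}$$

For fixed $a$ and $u<0$, we have $\beta=|u|\log m$ and $\eta\to0$. Thus (10), (11) and monotonicity prove (a) for $\mathcal F$.

For (b), put $D_1=128(C_0+4)$ and $\beta=w^{D_1}\log m$. Then $\eta\le p^2/4$ and $\beta p^2/4\ge|a|+5\log m$. If $\beta\le m^{1/10}$, then (10) and monotonicity give the claim for any $D\ge D_1$. Otherwise $w^{20D_1}\ge m$, once $m$ exceeds a universal constant. With $D=20D_1+4$, the condition $b\le-w^D\epsilon_m$ then implies $b\le-|a|-4\log m$. Every edge of a triangle has a shared partner, so $1-\mathbb P_{a,b}(\mathcal F)\le m^2e^{a+b}\le m^{-2}$.

*Complete graphs.* Let $d=d(\boldsymbol y)$ count the missing edges of $\boldsymbol y$, and let $r=r(\boldsymbol y)$ count the triples which are not triangles. Then

$$1/\mathbb P_{a,b}(\mathcal C)=1+\sum_{\boldsymbol y:\,d(\boldsymbol y)\ge1}e^{-ad(\boldsymbol y)-br(\boldsymbol y)}, \tag{12}$$

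which proves monotonicity. The terms with $d=1$ sum to $\binom m2e^{-a-b(m-2)}$, which diverges if $u<2$.

For $u>2$ we use

$$r\ge d(m-2)-d^2/2,\qquad r\ge[d(m-2)-d^{3/2}]/2,\qquad r\ge d(m-2)/3 .$$

The first bound holds because two missing edges lie in at most one common triple. The other two follow by counting incidences between missing edges and triples, since at most $d^{3/2}$ triples contain three missing edges.

Choose $\delta\in(0,1)$ with $u(1-2\sqrt\delta)>2$. At most $(em^2/d)^d$ graphs have $d$ missing edges. Applying the three bounds in turn, these graphs contribute at most $A_d^{\,d}$ to (12), where

$$A_d=\begin{cases}O(m^{2-u(1-\delta)}),&d\le\delta m,\\ O(m^{1-u(1-2\sqrt\delta)/2}),&\delta m<d\le\delta m^2,\\ O(m^{-u/4}),&d>\delta m^2.\end{cases}$$

Since $\max_dA_d\to0$, the sum in (12) vanishes, proving (a).

Finally, if $b\ge w^D\epsilon_m$ and $m\ge8$, the third bound shows that the sum in (12) is at most $\sum_{d\ge1}(e^{|a|}m^{2-w^D/4})^d\le m^{-2}$. This proves (b). □

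From now on, $c$ and $C$ denote positive constants which may depend on $\Xi$, and $f_\xi$ denotes the joint density of $(a,b)$.

**Lemma 2.** Let $\psi_\xi(a,b)$ be jointly continuous on $\Xi\times\mathbb R^2$, with $|\psi_\xi(a,b)|\le Ce^{-c(a^2+b^2)}$. Then, uniformly on $\Xi$,

$$\frac1{\epsilon_m}\iint\mathbb P_{a,b}(\mathcal R)\,\psi_\xi(a,b)\,\mathrm db\,\mathrm da\ \longrightarrow\ \int\left(2+\frac4{p^2}\right)\psi_\xi(a,0)\,\mathrm da.\ \square$$

**Proof of Lemma 2.** By compactness, it suffices to consider sequences $\xi_m\to\xi$. By Theorem 1(b), the region $|b|>w^D\epsilon_m$ contributes $O(m^{-2}/\epsilon_m)=o(1)$. In the remaining region substitute $b=u\epsilon_m$. By Theorem 1(a), the integrand converges almost everywhere to $1\{-4/p^2<u<2\}\,\psi_\xi(a,0)$. It is dominated by the integrable function $Ce^{-ca^2}1\{|u|\le w^D\}$. □

**Proof of Theorem 2.** Lemma 2 with $\psi_\xi=f_\xi$ gives the first limit, because $2+4/p^2=6+8e^{-a}+4e^{-2a}$.

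The score for $\tau$ when $(a,b)$ is observed is

$$s(b)=-1+\frac b{\sigma_2}\left(\frac b{\sigma_2}-z\right),$$

and $I_m=\mathbb E[\mathbb E(s\mid\boldsymbol Y)^2]$. Since $s(0)=-1$, Jensen's inequality and Lemma 2 give

$$\mathbb E\big[1_{\mathcal R}\{\mathbb E(s\mid\boldsymbol Y)+1\}^2\big]\le\mathbb E[1_{\mathcal R}(s+1)^2]=o(\epsilon_m).$$

By the triangle inequality in $L^2$, the contribution of $\mathcal R$ to $I_m$ is $\kappa\epsilon_m+o(\epsilon_m)$.

Given $a$ and the event $\mathcal F$, the graph is independent of $b$. By Jensen's inequality, the contribution of $\mathcal F$ is thus at most

$$\mathbb E\left[\frac{\mathbb E(s1_{\mathcal F}\mid a)^2}{\mathbb P(\mathcal F\mid a)}\right]. \tag{13}$$

The probability $\mathbb P(b<0)=\Phi(-z)$ does not depend on $\tau$, so $\mathbb E(s1\{b<0\})=0$. Subtracting this term and applying Theorem 1(b) gives $|\mathbb E(s1_{\mathcal F}\mid a)|\le Cw^D\epsilon_m$.

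If $w^D\epsilon_m\le1$, then $\mathbb P(\mathcal F\mid a)\ge\mathbb P(b\le-1)/2\ge c$. If $w^D\epsilon_m>1$, the Cauchy–Schwarz inequality bounds the ratio in (13) by $\mathbb Es^2\le C$. In either case the ratio is at most $Cw^{2D}\epsilon_m^2$. Because $a$ is Gaussian, (13) is $O(\epsilon_m^2)$. The same argument applies to $\mathcal C$, with the sign of $b$ reversed. All bounds are uniform on $\Xi$. □

**Proof of Theorem 3.** *Lower bounds.* We have $I_1=0$ and $I_m\le\mathbb Es^2\le C$. With Theorem 2, this gives $I_m\le C\epsilon_m$ for every $m\ge1$.

Let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. If $\xi$ and $\xi'$ differ only in $\tau$, then integrating the derivative of $\sqrt{\mathbb Q_{m,\xi}}$ gives $H^2\le(\tau-\tau')^2\sup_\Xi I_m/4$ for one neighborhood. Since $H^2$ is subadditive over products and $H$ bounds total variation, the distributions of the whole network satisfy

$$\mathrm{TV}^2\le H^2\le C\Lambda(\tau-\tau')^2. \tag{14}$$

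Choose $z\ne0$ and $|\tau-\tau'|=c\min\{1,\Lambda^{-1/2}\}$ so that $\mathrm{TV}\le1/2$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) gives the lower bounds for $\sigma_2=e^\tau$ and $\mu_2=ze^\tau$. For each other coordinate, the information per neighborhood is at most that in $(a,b)$, which is bounded. The same argument then gives $c/K$.

*Moment equations.* Write $\xi=(\omega,\tau)$. For a graph on $m$ nodes, put $q=4e(\boldsymbol y)/m^2$ and $v(\boldsymbol y)=1_{\mathcal F}\cdot(1,q,q^2)$, a bounded statistic. Define

$$\hat\Psi=(\hat\Psi_1,\hat\Psi_2)=\left(\frac1K\sum_kv(\boldsymbol Y_k),\ \frac1\Lambda\sum_k1\{\boldsymbol Y_k\in\mathcal R\}\right),\qquad\Psi(\xi)=\mathbb E_\xi\hat\Psi .$$

For fixed $a$, the distribution $\mathbb P_{a,b}(\,\cdot\mid\mathcal F)$ does not depend on $b$. Taking $b=-5\epsilon_m/p^2$ in Theorem 1(a) and Lemma 1(i) shows that $q\to p$ in probability under this distribution. Hence $\mathbb E_{a,b}\,v\to1\{b<0\}(1,p,p^2)$ for each fixed $b\ne0$.

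Apply dominated convergence to $\Psi_1$ and Lemma 2 to $\Psi_2$, using $f_\xi$ and its partial derivatives in $\xi$. Both components are weighted averages over neighborhoods. As $\min_km_k\to\infty$, we therefore obtain

$$\Psi\longrightarrow\Psi^\infty=\big(\Phi(-z)(1,\mathbb Ep,\mathbb Ep^2),\ \kappa(\xi)\big)\quad\text{in }C^1(\Xi), \tag{15}$$

uniformly in $K$ and in the individual sizes.

The map $(\mu_1,\sigma_1)\mapsto(\mathbb Ep,\mathbb Ep^2)$ is injective and has a non-singular Jacobian. Indeed, consider either the difference of two distinct Gaussian densities or a non-zero directional derivative of one with respect to $(\mu_1,\sigma_1)$. This function integrates to zero and changes sign at most twice. Since $p$ increases with $a$, some polynomial in $p$ of degree at most two has the same sign almost everywhere. The function therefore cannot be orthogonal to both $p$ and $p^2$.

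It follows that $\omega\mapsto\Psi_1^\infty$ is injective with a non-singular Jacobian. So is $\xi\mapsto\Psi^\infty$, because $\Psi_1^\infty$ does not depend on $\tau$ and $\partial_\tau\kappa=-\kappa<0$. By compactness, both maps have Lipschitz inverses. By (15) and convexity of $\Xi$, there is an $m_*$ such that $\min_km_k\ge m_*$ implies

$$|\Psi(\xi)-\Psi(\xi')|\ge c|\xi-\xi'|,\qquad|\Psi_1(\omega,\tau)-\Psi_1(\omega',\tau)|\ge c|\omega-\omega'|. \tag{16}$$

*Upper bounds.* Let $\tilde\xi$ minimise $|\hat\Psi-\Psi(\cdot)|$ over $\Xi$, and let $\hat\tau$ be its last coordinate. Let $\hat\omega$ minimise $|\hat\Psi_1-\Psi_1(\cdot,\hat\tau)|$ subject to $\hat\xi=(\hat\omega,\hat\tau)\in\Xi$.

By independence and Theorem 2, the mean squared errors of $\hat\Psi_1$ and $\hat\Psi_2$ are at most $C/K$ and $C/\Lambda$. Since $\Lambda\le K$ and $\Xi$ is bounded, (16) gives

$$\mathbb E(\hat\tau-\tau)^2\le C\min\{1,1/\Lambda\}.$$

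The Cauchy–Schwarz inequality gives $|\partial_\tau\Psi_1|\le CK^{-1}\sum_k\sqrt{I_{m_k}}\le C\sqrt{\Lambda/K}$. By the second part of (16),

$$c|\hat\omega-\omega|\le2|\hat\Psi_1-\Psi_1(\omega,\hat\tau)|\le2|\hat\Psi_1-\Psi_1(\xi)|+C\sqrt{\Lambda/K}\,|\hat\tau-\tau|.$$

Hence $\mathbb E|\hat\omega-\omega|^2\le C/K$. As $\mu_2$ and $\sigma_2$ are Lipschitz functions on $\Xi$, part (a) follows.

*Asymptotic normality.* Under the assumptions of (b), $\Lambda/K\to0$. The number of intermediate neighborhoods is a sum of independent indicators with variance asymptotic to $\kappa\Lambda\to\infty$. By the Lindeberg–Feller theorem,

$$\sqrt\Lambda\,[\hat\Psi-\Psi(\xi)]\xrightarrow{\ \mathrm d\ }\big(0,0,0,N(0,\kappa)\big).$$

With probability tending to one, $\tilde\xi$ is an interior minimiser at which the Jacobian of $\Psi$ is non-singular, so that $\Psi(\tilde\xi)=\hat\Psi$. By (15) and consistency,

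$$\hat\Psi-\Psi(\xi)=[\nabla\Psi^\infty(\xi)+o_{\mathbb P}(1)]\,(\tilde\xi-\xi).$$

The last column of $\nabla\Psi^\infty(\xi)$ is $(0,0,0,-\kappa)^\top$. Inverting gives $\sqrt\Lambda(\hat\tau-\tau)\xrightarrow{\mathrm d}N(0,1/\kappa)$. □

**Proof of Theorem 4.** Let $M$ be the size of the neighborhood containing node 1. By exchangeability, $\mathbb E\Lambda=n\,\mathbb E(\epsilon_M/M)$. The stick-breaking weight $V$ of this neighborhood is a size-biased pick from the weights, and has the $\mathrm{Beta}(1,\alpha)$ distribution (e.g., Pitman, 1996). Given $V$, $M-1$ is $\mathrm{Binomial}(n-1,V)$.

The density of $V$ is at most $2\alpha$ on $[0,1/2]$, and each $\mathrm{Binomial}(n-1,v)$ probability integrates to $1/n$ over $v\in[0,1]$. Thus $\mathbb P(M=j,\,V\le1/2)\le2\alpha/n$. Moreover, $\mathbb E(1/M\mid V)\le1/(nV)$ and $\epsilon_M\le1/e$. Treating $V\le1/2$ and $V>1/2$ separately, we obtain

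$$\mathbb E\Lambda\le2\alpha\sum_{j\ge1}\frac{\log j}{j^2}+\frac2e\le2\alpha+1 .$$

The distribution of the partition does not depend on $\xi$. The value of $H^2$ for the joint distributions is therefore the mean of its conditional value given the partition. By (14), it is at most $C(2\alpha+1)(\tau-\tau')^2$, which proves the total variation bound. An estimator consistent at both points, for a quantity taking different values at them, would force the total variation distance to tend to one.

Last, all stick-breaking weights are positive almost surely, so the number of neighborhoods with at least $m_*$ nodes tends to infinity almost surely. Applying Theorem 3(a) to these neighborhoods, conditionally on the partition, gives consistent estimators of $\mu_1$, $\sigma_1$ and $\mu_2/\sigma_2$. □
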